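\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\W}{\mathbf W}
\newcommand{\bP}{\mathbf P}
\newcommand{\ii}{\mathbf i}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the spectral distribution of large wavelet random matrices for dependent Gaussian fractional sources with jointly stationary increments}
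\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the rescaled logarithmic spectrum of a large wavelet random matrix recovers the distribution of the Hurst exponents of dependent sources. The measurements are a linear mixture of $p\to\infty$ fractional Brownian motions. Given their exponents, these are jointly Gaussian with jointly stationary increments, and otherwise arbitrarily coupled. The wavelet is orthonormal and compactly supported, the scale $a$ diverges at any speed, and the limiting law of the Hurst exponent $\cH$ is any distribution on $(0,1)$. For mixing matrices of norm $a^{O(1)}$, we approximate the integrated tail of the spectral distribution by a variational formula in the covariances. The error is $O(\log\log a/\log a)$, uniformly in $p$ and in the number $N$ of wavelet coefficients. For mixing matrices with all but $o(p)$ singular values equal to $a^{o(1)}$, we give a necessary and sufficient condition for convergence to the law of $2\cH+1$. If the sources are also jointly self-similar, the condition is that $\limsup p/N\le1$ and that, for every $\varepsilon>0$, their correlation matrix has only $o(p)$ eigenvalues below $a^{-\varepsilon}$. This extends a theorem of Abry, Didier, Orejola and Wendt, which requires independent sources, finitely many exponents and $p=o(\sqrt N)$. Within the above Gaussian class, it settles their open problem on dependent sources.
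\end{abstract}

\section{Introduction}

Let $Y$ be a $p$-variate stochastic process observed over $n$ units of time, and let $D(s,k)\in\bbR^p$ be its wavelet coefficient at scale $s=a(n)2^j$ and position $k$. The \textit{wavelet random matrix} of $Y$ is the sample covariance
\begin{equation}\label{e:W}
\W_n=\frac1N\sum_{k=1}^N D(s,k)D(s,k)^*
\end{equation}
of the $N\approx n/s$ coefficients available at that scale. We consider measurements
\begin{equation}\label{e:Y}
Y(t)=\bP X(t),
\end{equation}
in continuous or in discrete time, where $\bP$ is an unknown coordinates matrix and each row of $X$ is a fractional Brownian motion (fBm) with its own Hurst exponent. The object of interest is the empirical spectral distribution (e.s.d.) $F_n$ of the numbers $\log\lambda_\ell(\W_n)/\log a$, where $a=a(n)$. In the main results (Theorems \ref{t:formula}--\ref{t:finite}), we describe $F_n$ when the rows of $X$ are \textit{dependent}, assuming that they are jointly Gaussian with jointly stationary increments.

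Wavelet eigenvalues were proposed as estimators of Hurst exponents, in fixed dimension, by Abry and Didier (2018). Abry, Boniece, Didier and Wendt (2024) treated a fixed number of possibly correlated fractional sources in high-dimensional noise. The case of a growing number of sources is due to Abry, Didier, Orejola and Wendt (2024), hereinafter ADOW. Their Theorems 3.1 and 3.2 state that
\begin{equation}\label{e:limit}
F_n\longrightarrow F_{2\cH+1}\quad\text{weakly, in probability,}
\end{equation}
where $F_{2\cH+1}$ is the law of $2\cH+1$ and $\cH$ follows the distribution $\pi$ of the exponents. They assume that the rows of $X$ are independent, that $\pi$ has finite support, that $p=o(\sqrt N)$, that all singular values of $\bP$ are $a^{o(1)}$, that $a$ exceeds a power of $n$, and that the wavelet has at least two vanishing moments. The estimation method of Abry, Didier, Orejola and Wendt (2025) rests on the same model and regime. Problem $(iv)$ in Section 4 of ADOW asks whether \eqref{e:limit} survives dependence between the rows, and reports simulations pointing to a positive answer.

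The usual tools for dependent random matrices do not seem to reach this question. Spectral results for high-dimensional time series impose structure or regularity on the spectral density (e.g., Liu, Aue and Paul (2015), Bose and Hachem (2021)), and they work on the linear scale. By contrast, $F_n$ is sensitive to eigenvalues that are a power of $a$ smaller than the largest one. Moreover, under general dependence the matrix of wavelet coefficients may contain very little randomness. For instance, it may be a Hankel matrix built from a single sample path.

We obtain the following results, for any distribution $\pi$ on $(0,1)$, any compactly supported orthonormal wavelet, and $a,p\to\infty$ at any speeds.
\begin{itemize}
\item[(a)] If $\|\bP\|_{\rm op}\le a^{O(1)}$, then $F_n$ is asymptotically given by a variational formula involving only covariances, for every $N$ (Theorem \ref{t:formula}). No regularity or nondegeneracy of the cross-spectra is needed.
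\item[(b)] Suppose all but $o(p)$ singular values of $\bP$ are $a^{o(1)}$. Then \eqref{e:limit} holds \textit{if and only if} no choice of orthonormal bases exhibits a large block of polynomially small variance in the normalized matrix of wavelet coefficients of $X$ (Theorem \ref{t:criterion}).
\item[(c)] Suppose, in addition to the assumption in (b), that the rows are jointly self-similar. Then \eqref{e:limit} holds \textit{if and only if} $\limsup p/N\le1$ and, for every $\varepsilon>0$, the correlation matrix of $X(1)$ has $o(p)$ eigenvalues below $a^{-\varepsilon}$. Under the latter condition, we also find the limit when $p/N\to c\in(1,\infty)$ (Theorem \ref{t:selfsimilar}).
\item[(d)] If the rows are jointly self-similar, the exponents take finitely many values and $\|\bP\|_{\rm op}\le a^{O(1)}$, then $F_n$ is asymptotically determined by the $\min\{p,N\}$ largest eigenvalues of the mean of $\W_n$, however degenerate the correlations or $\bP$ may be (Theorem \ref{t:finite}).
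\end{itemize}
The two theorems of ADOW are a special case of (c), with the identity as correlation matrix. The answer to their question is negative in general, since one strong common factor can shift the limit by any prescribed negative amount (Example \ref{ex:factor}). On the other hand, \eqref{e:limit} can hold when all rows are delayed copies of one path (Example \ref{ex:hankel}).

The core of the paper is an estimate for $\log\det(I+\Xi\Xi^*)$, where the columns of $\Xi$ form an arbitrary stationary Gaussian sequence (Proposition \ref{p:logdet}). Its starting point is that the spectral representation writes $\Xi$ as a sum of independent rank-one matrices. Lov\'asz (1989) showed that, in a space spanned by rank-one matrices, zero blocks are the only obstruction to full rank. Result (b) is a quantitative counterpart of that fact. The variational formula is a regularized form of the capacity of Gurvits (2004), who also considered its relation to expected determinants in the rank-one case. Such a relation follows from an inequality of Anari and Oveis Gharan (2017) for stable polynomials (see also Straszak and Vishnoi (2017)), which we apply at a solution of the matrix Dyson equation (Helton, Rashid Far and Speicher (2007)). Related formulas appear in Hachem, Loubaton and Najim (2007) for independent entries, and in Mai and Speicher (2024) in free probability. The comparison of a Gaussian determinant with its mean goes back to Barvinok (1999). In our setting, a direct use of the inequality of Carbery and Wright (2001) would cost $p\log p$, which is too much. We reduce the cost to $p\log\log a$ by means of a band-limited window.

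The remaining sections are arranged as follows. Section \ref{s:framework} sets up the model. In Section \ref{s:main}, we state and prove the theorems and give examples. Section \ref{s:conclusion} discusses what remains open. The technical results used in the proofs are established in the Appendices.

\section{Preliminaries and assumptions}\label{s:framework}

\subsection{Notation}

The symbol $^*$ stands for the conjugate transpose, and inequalities between symmetric matrices refer to the positive semidefinite order. Eigenvalues are listed in \textit{decreasing} order. We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, $\Pi_U$ for the orthogonal projection onto a subspace $U$, and $\widehat f(x)=\int e^{\ii tx}f(t)dt$, with the same convention for measures. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

For a $p\times p$ matrix $M\ge0$, let
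$$
F_M=\frac1p\sum_{\ell=1}^p\delta_{\log\lambda_\ell(M)/\log a}.
$$
This is a probability measure on $[-\infty,\infty]$, with $\log0=-\infty$. For two sequences of random measures, $F_n\approx F_n'$ means that $\int g\,dF_n-\int g\,dF'_n\to0$ in probability for every continuous $g:[-\infty,\infty]\to\bbR$. If $F'_n=\mu$ is fixed and nonrandom, we say that $F_n$ converges to $\mu$ \textit{weakly, in probability}. Equivalently, the distribution functions converge in probability at the real continuity points of $\mu$.

\begin{definition}
A sequence of random $p\times p$ matrices is \textit{tame} if, for every $\varepsilon>0$, the proportion of its singular values lying outside $[a^{-\varepsilon},a^{\varepsilon}]$ tends to $0$ in probability.
\end{definition}

For positive semidefinite matrices with expected trace $O(p)$, Markov's inequality shows that tameness only restricts the small eigenvalues.

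\subsection{Measurements}

For each $n$, a $\sigma$-field $\mathcal G_n$ contains the parameters of the model, and $\bbE_n$ denotes expectation given $\mathcal G_n$. We first list the assumptions and then comment on them.

\medskip\noindent{\sc Assumption $(A1)$}: The matrix $\bbH=\diag(H_1,\dots,H_p)$ is $\mathcal G_n$-measurable, with $H_\ell\in(0,1)$. The measures $p^{-1}\sum_\ell\delta_{H_\ell}$ converge weakly, in probability, to a Borel probability measure $\pi$ with $\pi(0,1)=1$.

\medskip\noindent{\sc Assumption $(A2)$}: Given $\mathcal G_n$, $\{X(t)\}_{t\in\bbR}$ is a centered $\bbR^p$-valued Gaussian process with stationary increments, whose $\ell$-th row is a standard fBm with exponent $H_\ell$.

\medskip\noindent{\sc Assumption $(A3)$}: The measurements are given by \eqref{e:Y}, where $\bP=\bP(n)$ is a $\mathcal G_n$-measurable $p\times p$ matrix.

\medskip\noindent{\sc Assumption $(A4)$}: The octave $j\ge0$ is fixed, $a=a(n)\ge2$ is a power of two, $a\to\infty$ and $p=p(n)\to\infty$. The number of coefficients $N=N(n)\ge1$ is arbitrary.

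\medskip\noindent Each theorem also uses one of the next two conditions.

\medskip\noindent{\sc Assumption $(A5)$}: $\bP$ is tame.

\medskip\noindent{\sc Assumption $(A5')$}: There is a constant $K_0$ such that $\bbP(\|\bP\|_{\rm op}\le a^{K_0})\to1$.

\medskip\noindent The following condition is used only in Section \ref{s:ss}.

\medskip\noindent{\sc Assumption $(A6)$}: Given $\mathcal G_n$, the processes $\{X(ct)\}_t$ and $\{c^{\bbH}X(t)\}_t$ have the same law for every $c>0$.

\medskip
Assumption $(A1)$ holds when the exponents are sampled independently from $\pi$. Assumption $(A2)$ leaves the cross-spectra free. They may depend on $n$ and on the exponents, and they may be discontinuous or of low rank. Under $(A6)$, $X$ is conditionally an operator fBm with a diagonal Hurst matrix, which need not be proper or time reversible. The model of ADOW satisfies all the assumptions, with $\mathcal G_n$ generated by $\bbH$ and $\bP$.

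\subsection{Wavelet random matrices}

Throughout the paper we make the following assumption, which allows for the Haar wavelet.

\medskip\noindent{\sc Assumption $(W)$}: $\phi$ and $\psi$ are the real, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis, and $\widehat\phi(0)=1$.

\medskip
Let $s=a2^j$. In continuous and in discrete time, respectively, the wavelet coefficients are
$$
D(s,k)=s^{-1/2}\int\psi(t/s-k)Y(t)dt,\qquad D(s,k)=\sum_{m\in\bbZ}h_mY(sk+m),
$$
where $h_m=s^{-1/2}\int\phi(t-m)\psi(t/s)dt$. As in ADOW, in discrete time we only use coefficients that are unaffected by the borders of the sample. Both cases can be written as
\begin{equation}\label{e:nu}
D(s,k)=s^{1/2}\int Y(s(k+t))\,\nu(dt),\qquad \nu(dt)=\psi(t)dt\quad\text{or}\quad\nu=s^{-1/2}\sum_mh_m\delta_{m/s},
\end{equation}
and all our results hold in both.

Let $D$ be the $p\times N$ matrix with columns $D(s,k)$. Put $T=s^{\bbH+I/2}$, and let $Z$ be the $p\times N$ matrix with columns $Z_k=s^{-\bbH}\int X(s(k+t))\nu(dt)$. Then
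\begin{equation}\label{e:factor}
D=\bP TZ,\qquad S:=\frac1NZZ^*,\qquad \W_X:=TST,\qquad \W_n=\bP\W_X\bP^*,\qquad F_n:=F_{\W_n}.
\end{equation}
By Lemma \ref{l:wavelet}, $\nu$ has total mass zero, and its support and total variation are bounded uniformly in $n$. Hence, given $\mathcal G_n$, the sequence $\{Z_k\}$ is centered, stationary and Gaussian. Its entries have standard deviation at most $\int|t|^{H_\ell}|\nu|(dt)\le C$. In particular,
\begin{equation}\label{e:trace}
\bbE_n\tr S\le Cp,\qquad \bbE_n\tr\W_n\le Cp\,a^3\|\bP\|^2_{\rm op}.
\end{equation}

\section{Main results}\label{s:main}

In the proofs of asymptotic statements we take $\bbH$, $\bP$ and the law of $X$ to be nonrandom, and write $\bbE$ for $\bbE_n$. This entails no loss. Indeed, each hypothesis and each conclusion amounts to the convergence to zero, in probability, of countably many $\mathcal G_n$-measurable variables. For a statement such as $F_n\approx F_n'$, these are $\bbE_n|\int g\,dF_n-\int g\,dF'_n|$, with $g$ in a countable dense set. The general case then follows by passing to almost surely convergent subsequences.

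\subsection{General dependence}

The first theorem expresses $F_n$ through covariances alone. For $\upsilon\in\bbR$, define
\begin{equation}\label{e:Psi_n}
\Psi_n(\upsilon)=\frac1{p\log a}\inf_{0<B\le I_N}\Big\{\log\det\Big(I_p+\frac{\bbE_n[DBD^*]}{Na^{\upsilon}}\Big)-\log\det B\Big\},
\end{equation}
where $B$ ranges over real symmetric matrices.

\begin{theorem}\label{t:formula}
Suppose $(A1$--$A4)$ and $(W)$ hold.
\begin{itemize}
\item[$(i)$] There is an absolute constant $C$ such that, for all $n$ and $\upsilon$,
\begin{equation}\label{e:formula}
\bbE_n\Big|\int(y-\upsilon)_+F_n(dy)-\Psi_n(\upsilon)\Big|\le\frac{C\log\Lambda}{\log a},\qquad \Lambda=\max\Big\{3,\ \log\frac{\bbE_n\tr\W_n}{p\,a^\upsilon}\Big\}.
\end{equation}
\item[$(ii)$] Assume also $(A5')$. For fixed $\upsilon$, the bound in \eqref{e:formula} is $O(\log\log a/\log a)$ with probability tending to one. Moreover, $F_n$ converges weakly, in probability, to a nonrandom measure $\mu$ if and only if $\Psi_n$ converges pointwise, in probability, to a nonrandom function $\Psi_\infty$. In this case, $\mu(\upsilon,\infty]$ is minus the right derivative of $\Psi_\infty$ at $\upsilon$.
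\end{itemize}
\end{theorem}

\begin{proof}
Let $\Theta_n(\upsilon)=\int(y-\upsilon)_+F_n(dy)$. Since $0\le\log(1+x)-\log^+x\le\log2$,
$$
0\le\frac{\log\det(I+a^{-\upsilon}\W_n)}{p\log a}-\Theta_n(\upsilon)\le\frac{\log2}{\log a}.
$$
So $(i)$ follows from Proposition \ref{p:logdet}, applied given $\mathcal G_n$ to $\Xi=D/\sqrt{Na^\upsilon}$.

We now show $(ii)$. By \eqref{e:trace}, $\Lambda=O(\log a)$. Thus $\Theta_n(\upsilon)-\Psi_n(\upsilon)\to0$ in probability. For $\upsilon_1=2K_0+3$, the bound $\log^+x\le x$ and \eqref{e:trace} give $\bbE\Theta_n(\upsilon_1)\le C/\log a$. The function $y\mapsto(y-\upsilon)_+-(y-\upsilon_1)_+$ extends continuously to $[-\infty,\infty]$. Hence, if $F_n$ converges to $\mu$, then $\Theta_n(\upsilon)$ converges to a constant for each $\upsilon$.

Conversely, $\Theta_n$ is convex, with right derivative $-F_n(\upsilon,\infty]$. If it converges pointwise to $\Psi_\infty$, then $\Psi_\infty$ is convex, and the derivatives converge wherever $\Psi_\infty$ is differentiable. This gives the convergence of $F_n$ and identifies its limit.
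\end{proof}

We next characterize the couplings for which \eqref{e:limit} holds. For $\delta\in(0,1)$, let
\begin{equation}\label{e:rho}
\rho_n(\delta)=\min\Big\{\frac{\bbE_n\|\Pi_UZ\Pi_V\|^2_{\HS}}{pN}:\ U\subseteq\bbR^p,\ V\subseteq\bbR^N,\ \codim U+\codim V\le(1-\delta)p\Big\},
\end{equation}
where $U$ and $V$ are linear subspaces. Thus $\rho_n(\delta)$ is the least normalized variance of a block that would, if it vanished, force the rank of $Z$ down to $(1-\delta)p$.

\begin{theorem}\label{t:criterion}
Suppose $(A1$--$A5)$ and $(W)$ hold. The following statements are equivalent.
\begin{itemize}
\item[$(i)$] $F_n$ converges weakly, in probability, to $F_{2\cH+1}$.
\item[$(ii)$] The matrix $S$ in \eqref{e:factor} is tame.
\item[$(iii)$] For every $\delta\in(0,1)$, $\log\rho_n(\delta)/\log a\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
By $(A5)$ and Lemma \ref{l:tame}, $F_n\approx F_{\W_X}$. By $(A1)$, $F_{T^2}$ converges to $F_{2\cH+1}$. For $\varepsilon>0$, write $z=a^{-\varepsilon}$, and let $m=m_n(\varepsilon)$ be the number of eigenvalues of $S$ that are at most $z$. In view of \eqref{e:trace}, statement $(ii)$ means that $\bbE m=o(p)$ for every $\varepsilon$. Since $\log(\lambda+z)\le\lambda$,
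\begin{equation}\label{e:count}
\log\det(S+zI)\le m\log(2z)+\tr S.
\end{equation}
Also, $\rho_n(\delta)\le C$ by \eqref{e:trace}, so $(iii)$ is only a lower bound on $\rho_n(\delta)$.

\medskip\noindent$(ii)\Rightarrow(i)$. The matrices $\W_X$ and $S^{1/2}T^2S^{1/2}$ have the same eigenvalues, and $S^{1/2}$ is tame. By Lemma \ref{l:tame}, $F_{\W_X}\approx F_{T^2}$.

\medskip\noindent$(i)\Rightarrow(ii)$. As $T\ge I$, we have $\det(S+zI)\det T^2=\det(\W_X+zT^2)\ge\det(\W_X+zI)$. Therefore,
$$
\frac{\log\det(S+zI)}{p\log a}\ge\int\min\{\max\{y,-\varepsilon\},3\}\,F_{\W_X}(dy)-\int y\,F_{T^2}(dy).
$$
Both integrals tend to $\bbE(2\cH+1)$ in probability. Together with \eqref{e:count} and \eqref{e:trace}, this yields $m/p\to0$ in probability.

\medskip\noindent$(ii)\Rightarrow(iii)$. Suppose $\rho_n(\delta)\le a^{-2\varepsilon}$ along a subsequence, and let $U,V$ attain the minimum in \eqref{e:rho}. The matrix
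$$
Z-\Pi_UZ\Pi_V=(I-\Pi_U)Z+\Pi_UZ(I-\Pi_V)
$$
has rank at most $(1-\delta)p$. Its left kernel $U_0$ thus has dimension at least $\delta p$, and $\tr(\Pi_{U_0}S)\le\|\Pi_UZ\Pi_V\|^2_{\HS}/N$. Consequently, the sum of the $\lceil\delta p\rceil$ smallest eigenvalues of $S$ has mean at most $pa^{-2\varepsilon}$. On average, at most $pa^{-\varepsilon}$ of them exceed $z$. Hence $\bbE m\ge\delta p-o(p)$, and $(ii)$ fails.

\medskip\noindent$(iii)\Rightarrow(ii)$. Suppose $\bbE m\ge3\delta p$ along a subsequence, for some $\varepsilon,\delta>0$. Put $\Xi=Z/\sqrt{Nz}$. By \eqref{e:count},
$$
\bbE\log\det(I+\Xi\Xi^*)\le(1-3\delta)p\log(1/z)+O(p).
$$
Apply Proposition \ref{p:logdet} with $\Lambda=O(\log a)$. For large $n$, it provides a matrix $0<B\le I$ such that, with $A=(I+\bbE[\Xi B\Xi^*])^{-1}\le I$,
\begin{equation}\label{e:AB}
-\log\det A-\log\det B\le(1-2\delta)p\log(1/z),\qquad \tr\big(A\,\bbE[\Xi B\Xi^*]\big)\le p.
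\end{equation}
For $t\ge0$, let $U_t$ and $V_t$ be spanned by the eigenvectors of $A$ and $B$, respectively, whose eigenvalues are at least $z^t$. Then $\int_0^\infty\codim U_t\,dt=-\log\det A/\log(1/z)$, and likewise for $B$. So,
$$
\int_0^{1-\delta}\big(\codim U_t+\codim V_{1-\delta-t}\big)dt\le(1-2\delta)p\le(1-\delta)^2p.
$$
Thus, for some $t$, the pair $U=U_t$, $V=V_{1-\delta-t}$ satisfies the constraint in \eqref{e:rho}. Since $A\ge z^t\Pi_U$ and $B\ge z^{1-\delta-t}\Pi_V$, the second bound in \eqref{e:AB} gives
$$
z^{1-\delta}\,\frac{\bbE\|\Pi_UZ\Pi_V\|_{\HS}^2}{Nz}\le p.
$$
Hence $\rho_n(\delta)\le a^{-\varepsilon\delta}$, and $(iii)$ fails.
\end{proof}

\subsection{Self-similar dependence}\label{s:ss}

Under $(A6)$, the criterion takes a much simpler form. Let $\mathcal F(dx)$ be the matrix-valued spectral measure of $X$. Self-similarity says that $|x|^{\bbH}\mathcal F(dx)|x|^{\bbH}$ is invariant under dilations. It is therefore a constant matrix times $dx/|x|$ on each half-line, and the two constants are complex conjugates (cf.\ Didier and Pipiras (2011)). Let $G\ge0$ be their real part. As the rows are standard fBms, $G_{\ell\ell}\le H_\ell\Gamma(2H_\ell)\le1$. For a weight $\omega\ge0$ on $\bbR$, set
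\begin{equation}\label{e:Sigma}
\Sigma[\omega]=\int_{\bbR}\omega(x)\,|x|^{-\bbH}G|x|^{-\bbH}\frac{dx}{|x|}.
\end{equation}
If $\nu'$ is a compactly supported real measure of mass zero, then $\int X\,d\nu'$ has covariance $\Sigma[|\widehat{\nu'}|^2]$. In particular, the correlation matrix of the sources is
$$
R:=\bbE_nX(1)X(1)^*=\Sigma[\omega_0],\qquad\omega_0(x)=|e^{\ii x}-1|^2.
$$
By $(A6)$, the columns of $Z$ have the same joint law as $\int X(k+t)\nu(dt)$, $1\le k\le N$. Summing over an orthonormal basis of a subspace $V\subseteq\bbR^N$, we get
\begin{equation}\label{e:bV}
\frac1N\bbE_n[Z\Pi_VZ^*]=\Sigma\big[b_V|\widehat\nu|^2\big],\qquad b_V(x):=\frac1N\big\|\Pi_V(e^{\ii kx})_{k=1}^N\big\|^2.
\end{equation}
The function $b_V$ is $2\pi$-periodic, takes values in $[0,1]$, and has mean $\dim V/N$ over a period.

\begin{theorem}\label{t:selfsimilar}
Suppose $(A1$--$A6)$ and $(W)$ hold.
\begin{itemize}
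\item[$(i)$] $F_n$ converges weakly, in probability, to $F_{2\cH+1}$ if and only if $\limsup_np/N\le1$ and $R$ is tame.
\item[$(ii)$] If $R$ is tame and $p/N\to c\in(1,\infty)$, then $F_n$ converges weakly, in probability, to the measure $\mu_c$ given by
$$
\mu_c(\upsilon,\infty]=\min\{1/c,\ \bbP(2\cH+1>\upsilon)\},\qquad\mu_c\{-\infty\}=1-1/c.
$$
\end{itemize}
\end{theorem}

\begin{proof}
To show $(i)$, we use condition $(iii)$ of Theorem \ref{t:criterion}. Write $\tau_U[\omega]=p^{-1}\tr(\Pi_U\Sigma[\omega])$. By \eqref{e:bV}, the quantity minimized in \eqref{e:rho} equals $\tau_U[b_V|\widehat\nu|^2]$. Given $\delta\in(0,1)$, use $(A1)$ to choose $\kappa\in(0,1/2)$ so that, for large $n$, the coordinate subspace $U^\kappa$ indexed by $\{\ell:\kappa\le H_\ell\le1-\kappa\}$ has codimension at most $\delta p/4$. By Lemmas \ref{l:wavelet} and \ref{l:propagation}, there are $C,\gamma>0$ such that
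\begin{equation}\label{e:twosided}
\tau_U[\omega_0]\le C\,\tau_U\big[b_V|\widehat\nu|^2\big]^\gamma,\qquad\tau_U\big[b_V|\widehat\nu|^2\big]\le C\,\tau_U[\omega_0]^\gamma,
\end{equation}
whenever $U\subseteq U^\kappa$ and $\dim V\ge\delta N/2$.

Suppose first that $\limsup p/N\le1$ and that $R$ is tame. Let $U,V$ satisfy the constraint in \eqref{e:rho}. For large $n$, $\dim V\ge N-(1-\delta)p\ge\delta N/2$, and $U'=U\cap U^\kappa$ has dimension at least $3\delta p/4$. Now $\tr(\Pi_{U'}R)$ is at least the sum of the $\dim U'$ smallest eigenvalues of $R$. So, for any $\varepsilon>0$ and large $n$, $\tau_{U'}[\omega_0]\ge\delta a^{-\varepsilon}/2$. By \eqref{e:twosided},
$$
\tau_U\big[b_V|\widehat\nu|^2\big]\ge\tau_{U'}\big[b_V|\widehat\nu|^2\big]\ge\big(\delta a^{-\varepsilon}/(2C)\big)^{1/\gamma}.
$$
As $\varepsilon$ is arbitrary, $\log\rho_n(\delta)/\log a\to0$.

Conversely, if $\limsup p/N>1$, then $N\le(1-\delta)p$ for some $\delta>0$ along a subsequence. The choice $U=\bbR^p$, $V=\{0\}$ gives $\rho_n(\delta)=0$. If $R$ is not tame, then, since $\tr R=p$, there are $\delta,\varepsilon>0$ such that at least $2\delta p$ eigenvalues of $R$ are at most $a^{-\varepsilon}$ along a subsequence. Let $U$ be the intersection of $U^\kappa$ with the span of the corresponding eigenvectors, and let $V=\bbR^N$. Then $\dim U\ge\delta p$, and \eqref{e:twosided} gives $\rho_n(\delta)\le Ca^{-\varepsilon\gamma}$. This proves $(i)$.

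We turn to $(ii)$. By Lemma \ref{l:tame}, it suffices to consider $\W_X$. Keep the $N$ rows of $X$ with the largest exponents. They satisfy $(A1)$ with the limit $\pi_c$ defined by $\pi_c(h,1)=\min\{1,c\,\pi(h,1)\}$. Their correlation matrix is tame, by interlacing. Thus $(i)$ applies to the corresponding $N\times N$ principal submatrix of $\W_X$. Using interlacing again, at every continuity point $\upsilon$ of $F_{2\cH+1}$,
$$
F_{\W_X}(\upsilon,\infty]\ge\mu_c(\upsilon,\infty]-o_{\bbP}(1).
$$
In the other direction, $\W_X$ has rank at most $N$, so $F_{\W_X}(\upsilon,\infty]\le N/p$. Also, $\W_X\le T(S+I)T$, and $(S+I)^{1/2}$ is tame by \eqref{e:trace}. By Lemma \ref{l:tame}, $F_{T(S+I)T}\approx F_{T^2}$. Hence $F_{\W_X}(\upsilon,\infty]\le\bbP(2\cH+1>\upsilon)+o_{\bbP}(1)$, which completes the proof.
\end{proof}

When the exponents take finitely many values, as in ADOW, the variational problem \eqref{e:Psi_n} can be solved with no nondegeneracy assumption on $R$ or $\bP$. Let $\overline\lambda_1\ge\dots\ge\overline\lambda_p$ be the eigenvalues of $\bbE_n\W_n$, let $q=\min\{p,N\}$, and define
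$$
\overline F_n=\frac1p\sum_{\ell=1}^{q}\delta_{\log\overline\lambda_\ell/\log a}+\Big(1-\frac qp\Big)\delta_{-\infty}.
$$

\begin{theorem}\label{t:finite}
Suppose $(A1$--$A4)$, $(A5')$, $(A6)$ and $(W)$ hold, and that all exponents belong to a fixed finite subset of $(0,1)$. Then $F_n\approx\overline F_n$.
\end{theorem}

\begin{proof}
Fix $\upsilon$, and put $z=a^\upsilon$ and
$$
\overline\Theta_n(\upsilon)=\int(y-\upsilon)_+\overline F_n(dy)=\frac1{p\log a}\sum_{\ell\le q}\log^+(\overline\lambda_\ell/z).
$$
By Jensen's inequality and \eqref{e:trace}, $\overline\Theta_n(\upsilon)$ is bounded. We claim that $\Psi_n(\upsilon)-\overline\Theta_n(\upsilon)\to0$.

For the upper bound, take $B=\beta I$ in \eqref{e:Psi_n}, with $\beta=z/\overline\lambda_N$ if $N\le p$ and $\overline\lambda_N>z$, and $\beta=1$ otherwise. The expression in braces is at most
$$
p\log2+\sum_{\ell\le p}\log^+(\beta\overline\lambda_\ell/z)+N\log(1/\beta)=p\log2+\sum_{\ell\le q}\log^+(\overline\lambda_\ell/z).
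$$

For the lower bound, fix $\delta\in(0,1)$ and any $0<B\le I$. Let $\beta=\lambda_{\lceil\delta N\rceil}(B)$, and let $V$ be spanned by the first $\lceil\delta N\rceil$ eigenvectors of $B$. Then $B\ge\beta\Pi_V$, and $-\log\det B\ge k\log(1/\beta)$ with $k=N-\lceil\delta N\rceil+1\ge(1-\delta)N$. By \eqref{e:bV}, Lemma \ref{l:wavelet} and Lemma \ref{l:propagation}$(ii)$, there is $\theta\in(0,1)$, not depending on $n$ or $V$, such that $\Sigma[b_V|\widehat\nu|^2]\ge\theta\,\Sigma[|\widehat\nu|^2]$. Conjugating by $\bP T$ gives $\bbE[DBD^*]/N\ge\theta\beta\,\bbE\W_n$. So the expression in braces is at least
$$
\sum_{\ell\le\min\{k,p\}}\log\Big(\frac1\beta+\frac{\theta\overline\lambda_\ell}z\Big)\ge(1-\delta)\sum_{\ell\le q}\log^+(\overline\lambda_\ell/z)-p\log(1/\theta).
$$
Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

By Theorem \ref{t:formula}, $\int g\,dF_n-\int g\,d\overline F_n\to0$ in probability for $g(y)=(y-\upsilon)_+-(y-\upsilon')_+$. These functions and the constants span a dense subspace of $C[-\infty,\infty]$.
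\end{proof}

\subsection{Examples}

In the examples, $\bP=I$ and $p\le N$. We say that fBms are \textit{driven by the same noise} if they are multiples of $\int(e^{\ii tx}-1)|x|^{-H_\ell-1/2}\widetilde B(dx)$ for a single Gaussian random measure $\widetilde B$.

\begin{example}[a common factor]\label{ex:factor}
Let $X=\sqrt{1-\theta_n}\,X'+\sqrt{\theta_n}\,X''$, where $X'$ and $X''$ are independent, the rows of $X'$ are driven by the same noise, and those of $X''$ are independent. Then $R\ge\theta_nI$. So \eqref{e:limit} holds for every $\pi$ as soon as $\theta_n=a^{-o(1)}$, even if the pairwise correlations do not decay.

Now let $\theta_n=a^{-\gamma}$ with $\gamma>0$, and let the exponents take $r$ fixed values. Then $\bbE_n\W_n$ is a matrix of rank at most $r$ plus a diagonal matrix with entries of order $a^{2H_\ell+1-\gamma}$. By Theorem \ref{t:finite}, $F_n$ converges to the law of $2\cH+1-\gamma$. This can happen with every hypothesis of ADOW in force except independence.
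\end{example}

\begin{example}[shared noise]
Sample the exponents independently from $\pi$. Split the rows into independent groups of a fixed size $m\ge2$, each group being driven by the same noise. Then $R$ is block diagonal, with i.i.d.\ blocks. A block is the Gram matrix of multiples of the functions $(e^{\ii x}-1)|x|^{-H_\ell-1/2}$, so it is nonsingular exactly when its exponents are distinct. By the law of large numbers and Theorem \ref{t:selfsimilar}, \eqref{e:limit} holds if and only if $\pi$ has no atoms. Note that the spectral density of $X$ has rank $p/m$ at every nonzero frequency.
\end{example}

\begin{example}[one path]\label{ex:hankel}
Let $X_\ell(t)=B_H(t+\ell s)-B_H(\ell s)$ for a single fBm $B_H$, and take a wavelet as in ADOW. Then $Z_{\ell k}=d(\ell+k)$ for a scalar stationary sequence $d$. Its spectral density $f$ is bounded below uniformly in $n$, by Lemma C.11 of ADOW and the inequality $|\widehat\nu|\ge|\widehat\psi|$ in Lemma \ref{l:wavelet}. Define $b_U$ as in \eqref{e:bV}, with $p$ in place of $N$. The quantity minimized in \eqref{e:rho} equals $\int_{-\pi}^{\pi}f\,b_Ub_V\,dx$. Since $b_Ub_V\ge b_U+b_V-1$, and the latter function has mean at least $\delta$, we get $\rho_n(\delta)\ge\delta/C$. By Theorem \ref{t:criterion}, $F_n$ converges to $\delta_{2H+1}$.
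\end{example}

\begin{example}[the mean matrix is not enough without $(A6)$]
Let $p=N\ge\log a$ and $H_\ell=H$ for all $\ell$. Let the rows share their spectral component on $|x|>1/(20s)$, and have independent components on $|x|\le1/(20s)$. Then $\bbE S$ is a matrix of rank one plus $c_nI$, with $c_n$ bounded away from $0$ and $\infty$. So $F_{\bbE\W_n}$ converges to $\delta_{2H+1}$.

However, let $U$ be the orthogonal complement of the constant vector, and $V$ that of the polynomials in $k$ of degree less than $d=\lceil N/2\rceil$. Projection onto $U$ removes the shared component. For $|x|\le1/20$, Taylor's formula gives $b_V(x)\le((N/20)^d/d!)^2\le e^{-N}$. Thus $\rho_n(1/4)\le C/a$ for large $n$, and \eqref{e:limit} fails.
\end{example}

\section{Conclusion, discussion and open problems}\label{s:conclusion}

For jointly Gaussian fractional sources with jointly stationary increments and a tame coordinates matrix, we have characterized exactly when the wavelet e.s.d.\ recovers the Hurst distribution. Under joint self-similarity and $\limsup p/N\le1$, the only obstruction is near collinearity of the sources, at a polynomial rate in the scale and in a positive proportion of directions. Besides problem $(iv)$ of ADOW, Theorem \ref{t:selfsimilar} covers their problems $(i)$--$(iii)$, on larger dimensions and general $\pi$, and their question on wavelets with one vanishing moment.

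Several matters are left open. First, the sources are Gaussian throughout, and we have no version of Proposition \ref{p:logdet} for other laws. Second, we do not know whether the factor $\log\Lambda$ in \eqref{e:formula} can be removed. Third, when $R$ is not tame and there are infinitely many exponents, our only description of the limit is the variational one; we do not claim that Theorem \ref{t:finite} extends to that case. Finally, our results concern the bulk of the spectrum, and do not locate the extreme eigenvalues.

\appendix

\section{Wavelet framework}

Let $K\ge4$ be an integer. We call a measurable weight $\omega\ge0$ \textit{$K$-admissible} if $\omega(x)\le K\min\{1,x^2\}$ on $\bbR$ and there is a set $\mathcal E\subseteq[1,8]$, of Lebesgue measure at least $1/K$, such that
$$
\omega(x+2\pi2^J)\ge2^{-KJ}\qquad\text{for all }x\in\mathcal E\text{ and all integers }J\ge K.
$$
A $K$-admissible weight is also $K'$-admissible for $K'\ge K$. The weight $\omega_0$ is $4$-admissible, with $\mathcal E=[1,2]$. The next lemma is used in Sections \ref{s:framework} and \ref{s:main}.

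\begin{lemma}\label{l:wavelet}
Suppose $(W)$ holds, and let $\nu$ be either measure in \eqref{e:nu}.
\begin{itemize}
\item[$(i)$] The measure $\nu$ has mass zero, its support and total variation are bounded uniformly in $s$, and $|\widehat\nu|\ge|\widehat\psi|$.
\item[$(ii)$] For every $\delta>0$ there is $K=K(\delta,\phi,\psi)$ such that $b|\widehat\nu|^2$ is $K$-admissible whenever $b:\bbR\to[0,1]$ is $2\pi$-periodic with mean at least $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Recall that $\widehat\psi(0)=0$ and $|\widehat\phi|\le1$ (Daubechies (1992), Chapter 5). Both Fourier transforms are entire. Claim $(i)$ is clear in continuous time. Let $\nu_s$ be the discrete-time measure at a dyadic scale $s\ge2$. The multiresolution property gives $s^{-1/2}\psi(t/s)=\sum_mh_m\phi(t-m)$. Here $\sum_mh_m^2=1$, and $h_m=0$ unless $|m|\le Cs$. This bounds the support of $\nu_s$ and, by the Cauchy--Schwarz inequality, its total variation. Taking Fourier transforms,
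\begin{equation}\label{e:refine}
\widehat\psi(x)=\widehat\nu_s(x)\,\widehat\phi(x/s).
\end{equation}
So $\widehat\nu_s(0)=0$ and $|\widehat\nu_s|\ge|\widehat\psi|$, which proves $(i)$.

By $(i)$, $|\widehat\nu(x)|\le C\min\{1,|x|\}$. Next, use \eqref{e:refine} with $s=2^J$, and note that $\widehat\nu_s$ has period $2\pi s$. We obtain
$$
|\widehat\nu(x+2\pi2^J)|\ge|\widehat\psi(x+2\pi2^J)|\ge|\widehat\psi(x)|\,|\widehat\phi(2\pi+2^{-J}x)|.
$$
The function $\widehat\phi$ vanishes at $2\pi$ to some finite order $m$. Hence the last factor is at least $2^{-mJ}/C$ for $x\in[1,8]$ and large $J$. Moreover, $b\ge\delta/2$ on a subset of $[1,1+2\pi]$ of measure at least $\pi\delta$. Since $\widehat\psi$ has finitely many zeros in this interval, $|\widehat\psi|\ge c(\delta)>0$ there outside a set of measure $\pi\delta/2$. Taking $\mathcal E$ to be the set where both bounds hold proves $(ii)$.
\end{proof}

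\section{Auxiliary results}

In this section, all constants are absolute. For a real random $p\times N$ matrix $\Xi$ with finite second moments, define
$$
\mathcal L(\Xi)=\log\det(I+\Xi\Xi^*),\qquad\Psi(\Xi)=\inf_{0<B\le I_N}\big\{\log\det(I+\bbE[\Xi B\Xi^*])-\log\det B\big\}.
$$
The following proposition is used in the proofs of Theorems \ref{t:formula} and \ref{t:criterion}. It relies on Lemmas \ref{l:annealed} and \ref{l:CW}, which are proved after it.

\begin{proposition}\label{p:logdet}
Let $\{\xi_t\}_{t\in\bbZ}$ be any centered stationary Gaussian sequence in $\bbR^p$, and let $\Xi=(\xi_1,\dots,\xi_N)$. If $\Lambda\ge3$ and $\bbE\|\Xi\|_{\HS}^2\le pe^\Lambda$, then
$$
\bbE|\mathcal L(\Xi)-\Psi(\Xi)|\le Cp\log\Lambda.
$$
\end{proposition}

\begin{proof}
{\it Step 1: the upper bound.} Let $0<B\le I$ and $A=(I+\bbE[\Xi B\Xi^*])^{-1}$. Then
$$
\mathcal L(\Xi)=\log\det(I_N+\Xi^*\Xi)\le\log\det(B^{-1}+\Xi^*\Xi)=\log\det(I+\Xi B\Xi^*)-\log\det B.
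$$
By concavity, $\log\det(I+\Xi B\Xi^*)\le-\log\det A+\tr(A\Xi B\Xi^*)$. The last term is nonnegative, with mean $\tr(I-A)\le p$. Letting $B$ approach the infimum gives $\bbE(\mathcal L(\Xi)-\Psi(\Xi))_+\le p$. So it remains to show that
\begin{equation}\label{e:lower}
\bbE\mathcal L(\Xi)\ge\Psi(\Xi)-Cp\log\Lambda.
\end{equation}

Note that $\det(I+\Xi\Xi^*)$ is a positive polynomial of degree at most $2\min\{p,N\}$ in a Gaussian vector. If $N\le32\Lambda^2$, then \eqref{e:lower} follows at once from Lemmas \ref{l:annealed} and \ref{l:CW}. From now on, let $N>32\Lambda^2$.

\medskip\noindent{\it Step 2: a band-limited window.} Put
$$
L=\lceil N/\Lambda\rceil,\qquad M=N+2L,\qquad\mathcal I=\{1-L,\dots,N+L\},\qquad\theta=32\Lambda^2/N.
$$
Then $M\le(1+4/\Lambda)N\le3N$ and $\theta<1$. Let $m=\lceil\Lambda\rceil$, and let $\chi$ be a random variable with density proportional to $(\sin y/y)^{2m}$. Its characteristic function vanishes outside $[-2m,2m]$. Since $\sin y/y\ge1/2$ on $[-1,1]$,
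$$
\bbP(|\chi|\ge4)\le4^m\int_4^\infty y^{-2m}dy\le4^{-m}\le e^{-\Lambda}.
$$
Define $w(t)=\bbP(t-L\chi/8\in[1-L/2,N+L/2])$ for $t\in\bbR$. Then $0\le w\le1$, and
\begin{equation}\label{e:window}
w(t)\ge\tfrac12\quad(1\le t\le N),\qquad\sum_{l\ne0}w(t+lM)\le e^{-\Lambda}\quad(t\in\mathcal I).
\end{equation}
The second bound holds because the events involved are disjoint and each implies $|\chi|\ge4$. The Fourier transform of $w$ is supported in $|x|\le16m/L\le\theta$. By Poisson summation,
\begin{equation}\label{e:band}
\sum_{t\in\bbZ}w(t)e^{\ii tx}=0\qquad\text{if }\operatorname{dist}(x,2\pi\bbZ)>\theta.
\end{equation}

Let $\Xi'$ be the $p\times M$ matrix with columns $\xi'_t=\sum_{l\in\bbZ}w(t+lM)\xi_{t+lM}$, $t\in\mathcal I$. Write
\begin{equation}\label{e:error}
\Xi'=(w(t)\xi_t)_{t\in\mathcal I}+\mathbf E.
\end{equation}
By \eqref{e:window} and Minkowski's inequality, $\bbE\|\mathbf E\|^2_{\HS}\le Me^{-2\Lambda}\,pe^\Lambda/N\le p$.

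\medskip\noindent{\it Step 3: the lower bound for $\Xi'$.} For the $M$ frequencies $u\in(2\pi/M)\bbZ\cap(-\pi,\pi]$, let
$$
\widehat\xi(u)=M^{-1/2}\sum_{t\in\mathcal I}\xi'_te^{-\ii tu}=M^{-1/2}\sum_{t\in\bbZ}w(t)\xi_te^{-\ii tu}.
$$
The discrete Fourier transform is unitary, so $\Xi'\Xi'^*=\sum_u\widehat\xi(u)\widehat\xi(u)^*$. Therefore,
$$
\det(I+\Xi'\Xi'^*)=\sum_{|\mathcal U|\le p}Q_{\mathcal U},
$$
where $\mathcal U$ ranges over sets of frequencies, $Q_{\mathcal U}\ge0$ is the Gram determinant of $\{\widehat\xi(u)\}_{u\in\mathcal U}$, and $Q_\emptyset=1$.

Split the spectral representation of $\{\xi_t\}$ over the symmetric bands $\{x\in(-\pi,\pi]:i\theta\le|x|<(i+1)\theta\}$, $i=0,1,\dots$. This writes $\{\xi_t\}$ as a finite sum of independent real Gaussian sequences. The contribution of the $i$-th one to $\Xi'$ is a linear function of a standard Gaussian vector $g_i$, and these vectors are independent. By \eqref{e:band}, $\widehat\xi(u)$ can depend on $g_i$ only if $i\theta\le|u|+\theta$ and $(i+1)\theta>|u|-\theta$. Thus each $\widehat\xi(u)$ depends on at most three of the $g_i$, and each $g_i$ affects at most $C(\theta M+1)\le C\Lambda^2$ frequencies.

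Let $d_i$ be the number of $u\in\mathcal U$ affected by $g_i$. Then $Q_{\mathcal U}$ has degree at most $2d_i$ in $g_i$, with $d_i\le C\Lambda^2$ and $\sum_id_i\le3p$. By Lemma \ref{l:CW},
$$
\bbE\log(Q_{\mathcal U}/\bbE Q_{\mathcal U})\ge-Cp\log\Lambda\qquad\text{whenever }\bbE Q_{\mathcal U}>0.
$$
Now apply Jensen's inequality to the ratios $Q_{\mathcal U}/\bbE Q_{\mathcal U}$, with weights proportional to $\bbE Q_{\mathcal U}$. Together with Lemma \ref{l:annealed}, this gives
\begin{equation}\label{e:lowerprime}
\bbE\mathcal L(\Xi')\ge\log\bbE\det(I+\Xi'\Xi'^*)-Cp\log\Lambda\ge\Psi(\Xi')-Cp\log\Lambda.
\end{equation}

\medskip\noindent{\it Step 4: removing the window from $\mathcal L$.} We use the fact that, for $p\times p$ matrices $M_1,M_2\ge0$ and $c\ge1$,
\begin{equation}\label{e:perturb}
\log\det(I+cM_1+cM_2)\le p\log c+\log\det(I+M_1)+\tr M_2.
\end{equation}
Let $\Phi(k)=\bbE\log\det(I+\sum_{t=1}^k\xi_t\xi_t^*)$. By \eqref{e:error}, $\Xi'\Xi'^*\le2\sum_{t\in\mathcal I}\xi_t\xi_t^*+2\mathbf E\mathbf E^*$. Hence $\bbE\mathcal L(\Xi')\le\Phi(M)+Cp$. By stationarity,
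$$
\Phi(k+1)-\Phi(k)=\bbE\log\Big(1+\xi_0^*\Big(I+\sum_{t=1}^k\xi_t\xi_t^*\Big)^{-1}\xi_0\Big),
$$
which is nonincreasing in $k$. As $\Phi(0)=0$, it follows that $\Phi(M)\le(M/N)\Phi(N)\le(1+4/\Lambda)\Phi(N)$. Jensen's inequality gives $\Phi(N)\le p\log(1+e^\Lambda)\le2p\Lambda$. We conclude that
\begin{equation}\label{e:Lcompare}
\bbE\mathcal L(\Xi')\le\bbE\mathcal L(\Xi)+Cp.
\end{equation}

\medskip\noindent{\it Step 5: removing the window from $\Psi$.} By \eqref{e:window} and \eqref{e:error}, $\Xi=2(\Xi'-\mathbf E)\mathbf K$ for a nonrandom $M\times N$ matrix $\mathbf K$ with $\|\mathbf K\|_{\rm op}\le1$. Given $0<B'\le I_M$, put $\Delta=B'^{-1}-I\ge0$ and $B=(I+\mathbf K^*\Delta\mathbf K)^{-1}$. Then $0<B\le I_N$, and
$$
\det B^{-1}=\det(I+\Delta^{1/2}\mathbf K\mathbf K^*\Delta^{1/2})\le\det B'^{-1}.
$$
Moreover, $B^{-1}\ge\mathbf K^*B'^{-1}\mathbf K$, which is equivalent to $\mathbf KB\mathbf K^*\le B'$. Therefore,
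$$
\bbE[\Xi B\Xi^*]\le8\,\bbE[\Xi'B'\Xi'^*]+8\,\bbE[\mathbf E\mathbf E^*].
$$
By \eqref{e:perturb}, $\Psi(\Xi)\le\Psi(\Xi')+Cp$. Combining this with \eqref{e:lowerprime} and \eqref{e:Lcompare} proves \eqref{e:lower}.
\end{proof}

\begin{remark}
Gaussianity alone is not sufficient. Let $\Xi$ be $t$ times a block diagonal matrix of independent $3\times3$ skew-symmetric standard Gaussian blocks. Then $\Xi$ has rank $2p/3$, whereas $\Psi(\Xi)\ge p\log t^2$. The conclusion of the proposition fails as $t\to\infty$.
\end{remark}

For the next lemma, recall that a real polynomial is \textit{stable} if it does not vanish when all its variables have positive imaginary part. We need the following case of Theorem 1.1 in Anari and Oveis Gharan (2017). Let $\alpha(y)=\sum_{\mathcal S}\alpha_{\mathcal S}\prod_{i\in\mathcal S}y_i$ and $\beta(z)=\sum_{\mathcal S}\beta_{\mathcal S}\prod_{i\in\mathcal S}z_i$ be stable multilinear polynomials in $m$ variables, with nonnegative coefficients. Then, for all $q_1,\dots,q_m>0$,
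\begin{equation}\label{e:AO}
\sum_{\mathcal S}\alpha_{\mathcal S}\beta_{\mathcal S}\ge e^{-\sum_iq_i}\inf_{y,z>0}\frac{\alpha(y)\beta(z)}{\prod_i(y_iz_i/q_i)^{q_i}}.
\end{equation}

\begin{lemma}\label{l:annealed}
Let $\Xi$ be a $p\times M$ matrix whose columns are linear combinations, with real and absolutely summable coefficients, of a centered stationary Gaussian sequence in $\bbR^p$. Then
$$
\log\bbE\det(I+\Xi\Xi^*)\ge\Psi(\Xi)-p.
$$
\end{lemma}

\begin{proof}
By the spectral theorem, the covariance matrix of the entries of $\Xi$ has the form $\int\mathcal F(dx)\otimes c(x)c(x)^*$, for a positive semidefinite matrix measure $\mathcal F$ and a continuous $\bbC^M$-valued function $c$. So it lies in the closure of the convex cone generated by the matrices $vv^*\otimes cc^*$. This cone is closed, because its generators of unit trace form a compact set. Hence the covariance is a finite sum of such matrices. Let $\widetilde\Xi$ be an independent copy of $\Xi$. Since a circular complex Gaussian law is determined by its covariance,
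\begin{equation}\label{e:rankone}
\Xi^{\bbC}:=\frac{\Xi+\ii\widetilde\Xi}{\sqrt2}\stackrel d=\sum_{i=1}^m\zeta_iv_ie_i^*
\end{equation}
for some nonzero $v_i\in\bbC^p$ and $e_i\in\bbC^M$, and independent standard complex Gaussian variables $\zeta_i$. (The case $\Xi=0$ is trivial.)

The determinant $\det(I+\Xi\Xi^*)$ is the sum of the squares of all minors of $\Xi$, including the empty one. A minor of order $k$ is a homogeneous polynomial $\sum_{\mathbf k}c_{\mathbf k}g^{\mathbf k}$ of degree $k$ in a real standard Gaussian vector $g$. The corresponding minor of $\Xi^{\bbC}$ has second absolute moment $\sum_{\mathbf k}\mathbf k!\,c_{\mathbf k}^2$. This is also the second moment of the projection of the real minor onto the $k$-th Wiener chaos. Therefore, by \eqref{e:rankone} and the Cauchy--Binet formula,
\begin{equation}\label{e:CB}
\bbE\det(I+\Xi\Xi^*)\ge\bbE\det(I+\Xi^{\bbC}\Xi^{\bbC*})=\sum_{\mathcal S\subseteq\{1,\dots,m\}}\alpha_{\mathcal S}\beta_{\mathcal S},
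\end{equation}
where $\alpha_{\mathcal S}$ and $\beta_{\mathcal S}$ are the Gram determinants of $\{v_i\}_{i\in\mathcal S}$ and $\{e_i\}_{i\in\mathcal S}$. These are the coefficients of
$$
\alpha(y)=\det\Big(I+\sum_iy_iv_iv_i^*\Big),\qquad\beta(z)=\det\Big(I+\sum_iz_ie_ie_i^*\Big).
$$
Both polynomials are stable. Indeed, suppose $(I+\sum_iy_iv_iv_i^*)u=0$ with all $\operatorname{Im}y_i>0$. Multiplying by $u^*$ and taking imaginary parts gives $v_i^*u=0$ for all $i$, and so $u=0$.

Now consider the function
$$
(A,B)\longmapsto\bbE\tr(A\Xi B\Xi^*)+\tr A-\log\det A+\tr B-\log\det B
$$
on pairs of real positive definite matrices. Its first term is nonnegative, so its sublevel sets are compact and it has a minimizer $(A,B)$. Put $a_i=v_i^*Av_i$ and $b_i=e_i^*Be_i$. By \eqref{e:rankone}, the first order conditions read
$$
A^{-1}=I+\bbE[\Xi B\Xi^*]=I+\sum_ib_iv_iv_i^*,\qquad B^{-1}=I+\bbE[\Xi^*A\Xi]=I+\sum_ia_ie_ie_i^*.
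$$
In particular, $B\le I$. The numbers $q_i=a_ib_i>0$ satisfy $\sum_iq_i=\tr(I-A)\le p$.

Since $\alpha$ has nonnegative coefficients, $\log\alpha(y)$ is convex in $(\log y_i)_i$. At $y=(b_i)_i$ its value is $-\log\det A$, and its gradient in these variables is $(q_i)_i$. The same reasoning applies to $\beta$ at $z=(a_i)_i$. Thus,
$$
\alpha(y)\ge\frac1{\det A}\prod_i(y_i/b_i)^{q_i},\qquad\beta(z)\ge\frac1{\det B}\prod_i(z_i/a_i)^{q_i}.
$$
By \eqref{e:AO} and \eqref{e:CB}, $\log\bbE\det(I+\Xi\Xi^*)\ge-p-\log\det A-\log\det B\ge\Psi(\Xi)-p$.
\end{proof}

The last lemma of this section uses Theorem 8 of Carbery and Wright (2001). That result implies that a nonzero polynomial $Q$ of degree at most $d$ in a standard Gaussian vector satisfies
\begin{equation}\label{e:CW}
\bbP(|Q|\le\varepsilon\,\bbE|Q|)\le Cd\,\varepsilon^{1/d},\qquad\varepsilon>0.
\end{equation}

\begin{lemma}\label{l:CW}
Let $Q\ge0$ be a nonzero polynomial in independent standard Gaussian vectors $g_1,\dots,g_m$, of degree at most $2d_i$ in $g_i$, where the $d_i$ are nonnegative integers. Then
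$$
\bbE\log Q\ge\log\bbE Q-C\sum_{i:\,d_i\ge1}d_i\log(2d_i).
$$
\end{lemma}

\begin{proof}
If $m=1$ and $d=2d_1\ge2$, then \eqref{e:CW} gives
$$
\bbE\log^+(\bbE Q/Q)\le\int_0^\infty\min\{1,Cde^{-t/d}\}dt\le Cd\log d.
$$
In general, $Q_i=\bbE[Q\mid g_1,\dots,g_i]$ is an almost surely positive polynomial of degree at most $2d_i$ in $g_i$. Its conditional mean given $g_1,\dots,g_{i-1}$ is $Q_{i-1}$. If $d_i=0$, then $Q_i=Q_{i-1}$. Otherwise, the case $m=1$ yields $\bbE\log Q_i\ge\bbE\log Q_{i-1}-Cd_i\log(2d_i)$. It remains to sum over $i$.
\end{proof}

\section{Additional results}

The first lemma is used in the proofs of Theorems \ref{t:criterion} and \ref{t:selfsimilar}. It requires no independence.

\begin{lemma}\label{l:tame}
If $M$ is tame and $M_0\ge0$ is any sequence of random $p\times p$ matrices, then $F_{MM_0M^*}\approx F_{M_0}$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Form $M'$ from $M$ by moving each singular value to the nearest point of $[a^{-\varepsilon},a^\varepsilon]$. Then $M-M'$ has rank $m=o_{\bbP}(p)$. So, for every threshold, the numbers of singular values of $MM_0^{1/2}$ and $M'M_0^{1/2}$ above it differ by at most $m$. Also,
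$$
a^{-2\varepsilon}\lambda_\ell(M_0)\le\lambda_\ell(M'M_0M'^*)\le a^{2\varepsilon}\lambda_\ell(M_0).
$$
Hence, for any $g$ with a continuous and compactly supported derivative,
$$
\Big|\int g\,dF_{MM_0M^*}-\int g\,dF_{M_0}\Big|\le\frac mp\|g'\|_{L^1}+2\varepsilon\|g'\|_\infty.
$$
Such functions are dense in $C[-\infty,\infty]$, and $\varepsilon$ is arbitrary.
\end{proof}

The second lemma is used in the proofs of Theorems \ref{t:selfsimilar} and \ref{t:finite}. It shows that, under self-similarity, polynomial smallness of a variance passes from one admissible filter to any other. The Blaschke product in the proof is borrowed from the classical proof of the M\"untz--Sz\'asz theorem (Rudin (1987), Chapter 15).

\begin{lemma}\label{l:propagation}
Let $\Sigma[\omega]$ be given by \eqref{e:Sigma}, for a real matrix $G\ge0$ with diagonal entries at most $1$. Let $\omega_1,\omega_2$ be $K$-admissible.
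\begin{itemize}
\item[$(i)$] Let $\kappa\in(0,1/2)$, and let $U$ be a subspace of vectors supported on $\{\ell:\kappa\le H_\ell\le1-\kappa\}$. There are $C,\gamma>0$, depending only on $K$ and $\kappa$, such that $\tau_U[\omega]=p^{-1}\tr(\Pi_U\Sigma[\omega])$ satisfies
$$
\tau_U[\omega_1]\le C\,\tau_U[\omega_2]^\gamma.
$$
\item[$(ii)$] If all $H_\ell$ belong to a finite set $\{\breve H_1,\dots,\breve H_r\}\subset(0,1)$, then $\Sigma[\omega_1]\le C\,\Sigma[\omega_2]$, where $C$ depends only on $K$ and on that set.
\end{itemize}
\end{lemma}

\begin{proof}
We start with $(i)$. The function $f(t)=p^{-1}\tr(\Pi_Ue^{-t\bbH}Ge^{-t\bbH}\Pi_U)$ is entire and nonnegative on $\bbR$, and $\tau_U[\omega]=\int\omega(x)f(\log|x|)dx/|x|$. Moreover,
\begin{equation}\label{e:growth}
|f(t)|\le p^{-1}\|\Pi_Ue^{-t\bbH}G^{1/2}\|^2_{\HS}\le\max\{e^{-2\kappa\operatorname{Re}t},e^{-2(1-\kappa)\operatorname{Re}t}\},\qquad t\in\bbC.
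\end{equation}
Put $\eta=\tau_U[\omega_2]$, and let $\mathcal E$ be the set associated with $\omega_2$. The translates $\mathcal E+2\pi2^J$, $J\ge K$, are disjoint, so
$$
\int_{\mathcal E}\sum_{J\ge K}2^{-KJ}\,\frac{f(\log(x+2\pi2^J))}{x+2\pi2^J}\,dx\le\eta.
$$
Hence there is $x_0\in\mathcal E$ at which the integrand is at most $K\eta$. For $J\ge K$, the points $t_J=\log(x_0+2\pi2^J)$ then satisfy
\begin{equation}\label{e:nodes}
f(t_J)\le\eta e^{CJ},\qquad 2J/3\le t_J\le J+2,\qquad t_{J+1}-t_J\ge1/2.
\end{equation}

Fix an integer $L\ge K$, and let $J$ range over $3L\le J\le450L$. Set $u_J=t_J+2L$, so that $4L\le u_J\le2J$, and
$$
f_L(u)=f(u-2L),\qquad\mathcal B(u)=\prod_J\frac{u_J-u}{u_J+u}.
$$
By \eqref{e:growth}, $|f_L|\le e^{4L}$ on the closed right half-plane. On the imaginary axis, $|\mathcal B|=1$. Let $u\in[L,3L]$, and apply the residue theorem in the right half-plane to
$$
\zeta\longmapsto\frac{f_L(\zeta)}{\mathcal B(\zeta)}\cdot\frac{2u}{\zeta^2-u^2}.
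$$
The integral over a large semicircle vanishes in the limit, and $(2\pi)^{-1}\int_{\bbR}2u(y^2+u^2)^{-1}dy=1$. We obtain
\begin{equation}\label{e:residue}
\Big|\frac{f_L(u)}{\mathcal B(u)}\Big|\le e^{4L}+\sum_J\frac{f(t_J)}{|\mathcal B'(u_J)|}\cdot\frac{2u}{u_J^2-u^2}.
\end{equation}
Here $2u/(u_J^2-u^2)\le1$. Since $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$,
$$
0<\mathcal B(u)\le\exp\Big(-2L\sum_J\frac1{u_J}\Big)\le\exp\Big(-L\sum_J\frac1J\Big)\le150^{-L}\le e^{-5L}.
$$
By the spacing in \eqref{e:nodes} and Stirling's formula,
$$
\frac1{|\mathcal B'(u_J)|}=2u_J\prod_{J'\ne J}\frac{u_J+u_{J'}}{|u_J-u_{J'}|}\le\frac{(1800L)^{447L+1}\,2^{447L}}{(J-3L)!\,(450L-J)!}\le e^{CL}.
$$
Thus \eqref{e:nodes} and \eqref{e:residue} give $f(t)\le e^{-L}+\eta e^{CL}$ for $t\in[-L,L]$. For all real $t$, \eqref{e:growth} gives $\min\{1,e^{2t}\}f(t)\le e^{-2\kappa|t|}$. Consequently, for some $C_1$ and every integer $L\ge K$,
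$$
\tau_U[\omega_1]\le2K\int_{\bbR}\min\{1,e^{2t}\}f(t)dt\le C\big(e^{-\kappa L}+\eta e^{C_1L}\big).
$$
If $\eta=0$, let $L\to\infty$. Otherwise, take $L=\lfloor\log(1/\eta)/(C_1+\kappa)\rfloor$ whenever this number is at least $K$. This proves $(i)$ with $\gamma=\kappa/(C_1+\kappa)$. In the remaining case, $\eta$ is bounded below, and the claim follows from $\tau_U[\omega_1]\le2K/\kappa$.

To show $(ii)$, let $\Gamma[\omega]$ be the $r\times r$ matrix with entries $\int\omega(x)|x|^{-\breve H_k-\breve H_l}dx/|x|$. It is the instance of \eqref{e:Sigma} in which $p=r$ and all entries of $G$ equal $1$. The matrix $\Gamma[\omega_0]$ is positive definite, because the functions $|x|^{-\breve H_k}$ are linearly independent on every interval of $(0,\infty)$. Applying $(i)$ to one-dimensional subspaces, we get $C^{-1}I\le\Gamma[\omega]\le CI$ for all $K$-admissible $\omega$. Finally, for $v\in\bbR^p$,
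$$
v^*\Sigma[\omega]v=\sum_{i=1}^pc_i^*\Gamma[\omega]c_i,\qquad(c_i)_k=\sum_{\ell:\,H_\ell=\breve H_k}(G^{1/2})_{i\ell}\,v_\ell.
$$
The vectors $c_i$ do not depend on $\omega$, and $(ii)$ follows.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abry, P., Boniece, B.~C., Didier, G. and Wendt, H. (2024), `On high-dimensional wavelet eigenanalysis', \textit{Annals of Applied Probability} \textbf{34}(6), 5287--5350.

Abry, P. and Didier, G. (2018), `Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion', \textit{Journal of Multivariate Analysis} \textbf{168}, 75--104.

Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024), `On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions', arXiv:2401.02815 (version of January 2024).

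Abry, P., Didier, G., Orejola, O. and Wendt, H. (2025), `A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions', arXiv:2501.18115.

Anari, N. and Oveis Gharan, S. (2017), `A generalization of permanent inequalities and applications in counting and optimization', \textit{Proceedings of the 49th ACM Symposium on Theory of Computing}; arXiv:1702.02937.

Barvinok, A. (1999), `Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor', \textit{Random Structures and Algorithms} \textbf{14}, 29--61.

Bose, A. and Hachem, W. (2021), `Spectral measure of empirical autocovariance matrices of high dimensional Gaussian stationary processes', arXiv:2110.08523.

Carbery, A. and Wright, J. (2001), `Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bbR^n$', \textit{Mathematical Research Letters} \textbf{8}, 233--248.

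Daubechies, I. (1992), \textit{Ten Lectures on Wavelets}, SIAM.

Didier, G. and Pipiras, V. (2011), `Integral representations and properties of operator fractional Brownian motions', \textit{Bernoulli} \textbf{17}, 1--33.

Gurvits, L. (2004), `Classical complexity and quantum entanglement', \textit{Journal of Computer and System Sciences} \textbf{69}, 448--484.

Hachem, W., Loubaton, P. and Najim, J. (2007), `Deterministic equivalents for certain functionals of large random matrices', \textit{Annals of Applied Probability} \textbf{17}, 875--930.

Helton, J.~W., Rashid Far, R. and Speicher, R. (2007), `Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints', \textit{International Mathematics Research Notices}, rnm086.

Liu, H., Aue, A. and Paul, D. (2015), `On the Mar\v{c}enko--Pastur law for linear time series', \textit{Annals of Statistics} \textbf{43}, 675--712.

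Lov\'asz, L. (1989), `Singular spaces of matrices and their application in combinatorics', \textit{Boletim da Sociedade Brasileira de Matem\'atica} \textbf{20}, 87--99.

Mai, T. and Speicher, R. (2024), `Fuglede--Kadison determinants of matrix-valued semicircular elements', preprint.

Rudin, W. (1987), \textit{Real and Complex Analysis}, 3rd edn, McGraw-Hill.

Straszak, D. and Vishnoi, N.~K. (2017), `Real stable polynomials and matroids: optimization and counting', \textit{Proceedings of the 49th ACM Symposium on Theory of Computing}; arXiv:1611.04548.

\endgroup

\end{document}
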